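\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wP}{w_{\mathrm p}}
\newcommand{\zP}{z_{\mathrm p}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Direct Data-Driven Estimator Synthesis from Two Data Sets:\\ A Matrix S-Lemma with a Dimension-Free Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one data set with a quadratic noise bound, the matrix S-lemma makes data-driven design with a common quadratic storage function lossless. This paper treats two data sets, or one data set and a prior bound, assuming positive definite noise weights, regressors of full row rank and a Slater condition. We describe exactly the transitions that a consistent system can produce. The description yields a class of multipliers that is convex in both the primal and the dual space, and a semidefinite program of polynomial size for $\mathcal H_\infty$ estimator synthesis. This program attains every performance level that a linear estimator can certify with a common quadratic storage function after both parameter ellipsoids are enlarged by a factor below $5.45$, in any dimension. The usual S-procedure admits no such factor in either space, already for three states. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves a factor below $\pi/2$ for two data sets, and none achieves any constant factor for three.
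\end{abstract}

\section{INTRODUCTION}

Direct data-driven methods design an estimator or a controller for all systems that could have produced the measurements. For one data set with a quadratic noise bound, these systems form a matrix ellipsoid, described by a single quadratic matrix inequality (QMI). The matrix S-lemma then turns the search for a design with a common quadratic storage function into an equivalent semidefinite program (SDP) \cite{Waarde22,Waarde23}. The QMI can be written for the transposed parameter matrix. This is the dual space, which suits state feedback. Br\"andle and Allg\"ower \cite{BA24} derived it for the parameter matrix itself. This is the primal space, which suits estimator synthesis.

The equivalence is lost as soon as a second experiment or a prior bound is available, because the consistent systems then form an intersection of matrix ellipsoids. The usual remedy is the S-procedure, which adds the QMIs with nonnegative weights, either in the dual space \cite{Bisoffi21,Berberich23} or in the primal space \cite{BA25}. As observed in \cite{BA25}, the two choices give different sets, the affine dependence on the weights does not survive a change of space, and a combination of both might do better. To our knowledge, it has been open whether any tractable method has a dimension-free bound on its conservatism for two matrix ellipsoids, and whether a lossless one exists. The vector case gives little guidance, since quadratic optimization over a fixed number of ordinary ellipsoids takes polynomial time \cite{Bienstock16}.

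In this work, we answer both questions for data with positive definite noise weights, regressors of full row rank and a Slater point. For two data sets, we show that a one-parameter family of primal QMIs describes the consistent transitions exactly (Theorem~\ref{th:exact}). Its conic hull has a small semidefinite representation, and further alternation between the two spaces adds nothing. Our main result is a matrix S-lemma for two QMIs that uses this cone and is lossless up to enlarging the two ellipsoids by a factor below $5.45$ (Theorem~\ref{th:slemma}). It gives SDPs for estimator synthesis and state feedback with this guarantee, relative to designs with a common quadratic storage function. For the usual S-procedure the factor is unbounded. Finally, unless $\mathrm P=\mathrm{NP}$, the factor cannot be reduced below $\pi/2$ in polynomial time, and no constant factor is possible for three data sets (Theorem~\ref{th:hard}).

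The proofs draw on several earlier ideas. For concentric ellipsoids, Theorem~\ref{th:exact} is Ameur's theorem on Hilbert couples \cite{Ameur03}, and our multipliers correspond to Donoghue's interpolation norms \cite{Donoghue67}. Data lead to different centers, which we handle with a max-min principle stated by Karow \cite{Karow}; see also \cite{LiSze08}. Theorem~\ref{th:slemma} combines Sedaev's construction of interpolating operators \cite{Sedaev73} with Gaussian averaging as in the matrix cube theorem \cite{BTN02}. Theorem~\ref{th:hard} starts from the hardness results in \cite{BRS17,Raz98} and is related to the hardness of norm maximization over polytopes \cite{Brieden02}. Its new step is to encode arbitrarily many constraints in two or three QMIs.

\section{NOTATION}

We write $|x|$ for the Euclidean norm, $\|x\|_1$ and $\|x\|_\infty$ for the sum and maximum norms, $\|A\|$ for the spectral norm and $\rho(A)$ for the spectral radius. The symbols $\succ$ and $\succeq$ refer to the semidefinite order. The vector of ones is $\mathbf 1$, block diagonal matrices are written with $\diag$, and $\E$ denotes expectation. A tuple of vectors such as $(w,z)$ is read as a stacked column. For a symmetric matrix $P$, we abbreviate $P[v]=v^\top Pv$.

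\section{DATA-DRIVEN SYSTEM PARAMETERIZATION}\label{sec:param}

Let an unknown matrix $\Theta_{\rm tr}\in\R^{p\times n}$ generate two data sets
\begin{equation}\label{eq:data}
Y_i=\Theta_{\rm tr}X_i+W_i,\qquad W_i^\top Q_iW_i\preceq R_i,\qquad i\in\{0,1\}.
\end{equation}
The matrices $X_i,Y_i,Q_i,R_i$ are known and the noise $W_i$ is not. A prior bound on $\Theta_{\rm tr}$ is the case $X_i=I$. The consistent parameters form the set
\[
\Sigma=\{\Theta\in\R^{p\times n}\mid (Y_i-\Theta X_i)^\top Q_i(Y_i-\Theta X_i)\preceq R_i,\ i=0,1\}.
\]

\begin{assumption}\label{ass}
For each $i$, we have $Q_i\succ0$ and $R_i\succ0$, and $X_i$ has full row rank. Moreover, some $\bar\Theta$ satisfies all inequalities defining $\Sigma$ strictly.
\end{assumption}

The noise bound is equivalent to $W_iR_i^{-1}W_i^\top\preceq Q_i^{-1}$. Hence $\Theta\in\Sigma$ if and only if $[I\ \ {-\Theta}]\Psi_i[I\ \ {-\Theta}]^\top\preceq0$ for $i=0,1$, where
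\[
\Psi_i=\begin{bmatrix}Y_i\\X_i\end{bmatrix}R_i^{-1}\begin{bmatrix}Y_i\\X_i\end{bmatrix}^\top-\begin{bmatrix}Q_i^{-1}&0\\0&0\end{bmatrix}.
\]
For $\lambda\in[0,1]$, let $\Psi_\lambda=(1-\lambda)\Psi_0+\lambda\Psi_1$. Its lower right block $G_\lambda$ is positive definite, so there are unique $\Theta_\lambda$ and $S_\lambda$ with
\begin{equation}\label{eq:factor}
\Psi_\lambda=\begin{bmatrix}I&\Theta_\lambda\\0&I\end{bmatrix}\begin{bmatrix}-S_\lambda&0\\0&G_\lambda\end{bmatrix}\begin{bmatrix}I&\Theta_\lambda\\0&I\end{bmatrix}^\top .
\end{equation}
For fixed $\Theta$, the matrix
\begin{equation}\label{eq:affine}
[I\ \ {-\Theta}]\Psi_\lambda[I\ \ {-\Theta}]^\top=(\Theta-\Theta_\lambda)G_\lambda(\Theta-\Theta_\lambda)^\top-S_\lambda
\end{equation}
is affine in $\lambda$. It is negative definite at $\bar\Theta$, which gives $S_\lambda\succ0$. Thus $P_\lambda=\Psi_\lambda^{-1}$ exists, and for $w\in\R^p$ and $z\in\R^n$,
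\begin{equation}\label{eq:P}
P_\lambda[(w,z)]=G_\lambda^{-1}[z]-S_\lambda^{-1}[w-\Theta_\lambda z].
\end{equation}
The two spaces are linked by dualization:
\begin{equation}\label{eq:dual}
[I\ \ {-\Theta}]\Psi_\lambda[I\ \ {-\Theta}]^\top\preceq0
\iff\|S_\lambda^{-1/2}(\Theta-\Theta_\lambda)G_\lambda^{1/2}\|\le1
\iff\begin{bmatrix}\Theta\\I\end{bmatrix}^\top P_\lambda\begin{bmatrix}\Theta\\I\end{bmatrix}\succeq0 .
\end{equation}
These equivalences also hold with strict inequalities, and for any matrix of the form \eqref{eq:factor} with $S,G\succ0$.

The matrices $P_0$ and $P_1$ are the primal parameterizations of \cite{BA24} for the individual data sets. The inequality $P_i[(w,z)]\ge0$ says that $w=\Theta z$ for some $\Theta$ consistent with data set $i$. However, the two data sets may need different matrices $\Theta$. The intermediate values of $\lambda$ remove exactly this defect.

\begin{theorem}\label{th:exact}
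Let Assumption~\ref{ass} hold and let $v=(w,z)\in\R^{p+n}$. There exists $\Theta\in\Sigma$ with $w=\Theta z$ if and only if $P_\lambda[v]\ge0$ for all $\lambda\in[0,1]$.
\end{theorem}

The proof needs a special case of the principle in \cite{Karow}, which we prove for completeness.

\begin{lemma}\label{lem:pencil}
Let $A_0,A_1$ be real symmetric matrices such that $(1-\lambda)A_0+\lambda A_1$ is nonsingular with exactly $p$ negative eigenvalues for all $\lambda\in[0,1]$. Then $A_0$ and $A_1$ are negative semidefinite on a common subspace of dimension $p$.
\end{lemma}

\begin{proof}
The hypothesis persists under small perturbations, and the conclusion passes to limits by compactness of the set of orthonormal bases. We may therefore assume that $A_0^{-1}A_1$ has distinct eigenvalues. Such pairs are dense, because the discriminant of $\det(tA_0-A_1)$ is a polynomial in the entries that is nonzero for suitable diagonal pairs.

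Complex eigenvectors $e,e'$ for different eigenvalues satisfy $e^\top A_0e'=e^\top A_1e'=0$. Since $A_0$ is nonsingular, $e^\top A_0e\ne0$. Grouping conjugate eigenvectors splits the real space into lines and planes that are mutually orthogonal for both forms.

On each line the two forms have the same sign, since no convex combination is singular. On a plane with nonreal eigenvalue $t$ and eigenvector $e$, the vector $u=ce+\bar c\bar e$ satisfies
\[
A_0[u]=2\operatorname{Re}(c^2e^\top A_0e),\qquad A_1[u]=2\operatorname{Re}(t\,c^2e^\top A_0e).
\]
As $c$ ranges over $\mathbb C$, this pair ranges over $\R^2$. Each plane thus accounts for exactly one negative eigenvalue of $A_0$ and contains a vector on which both forms are negative. These vectors and the negative lines span the required subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Necessity follows from \eqref{eq:dual}. For sufficiency, suppose first that $P_\lambda[v]>0$ for all $\lambda$. Let $v^\perp$ be the Euclidean orthogonal complement of $v$. The decomposition $\R^{p+n}=\operatorname{span}(P_\lambda v)\oplus v^\perp$ is orthogonal for the form $\Psi_\lambda$, and $\Psi_\lambda[P_\lambda v]=P_\lambda[v]>0$. By \eqref{eq:factor}, the restriction of $\Psi_\lambda$ to $v^\perp$ is therefore nonsingular with exactly $p$ negative eigenvalues.

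Lemma~\ref{lem:pencil} gives a $p$-dimensional subspace of $v^\perp$ on which $\Psi_0$ and $\Psi_1$ are negative semidefinite. Since $G_0\succ0$, it contains no nonzero vector whose first $p$ entries vanish. So it is the range of $[I\ \ {-\Theta}]^\top$ for some $\Theta$. Negative semidefiniteness means $\Theta\in\Sigma$, and orthogonality to $v$ means $w=\Theta z$.

Now suppose only that $P_\lambda[v]\ge0$. If $z=0$, then $w=0$ by \eqref{eq:P}, and $\bar\Theta$ will do. Otherwise, \eqref{eq:P} is concave in $w$ and positive at $\bar\Theta z$. The first case then applies to $((1-\epsilon)w+\epsilon\bar\Theta z,z)$ for all $\epsilon\in(0,1)$. Since $\Sigma$ is compact, we can let $\epsilon\to0$.
\end{proof}

Theorem~\ref{th:exact} suggests the multiplier cone
\[
\cP=\Big\{\sum_{l}\tau_lP_{\lambda_l}\ \Big|\ \text{finitely many }\tau_l\ge0,\ \lambda_l\in[0,1]\Big\}.
\]
No gridding is needed to optimize over it. By \eqref{eq:factor} and Cramer's rule,
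\[
|\det\Psi_\lambda|\,P_\lambda=(-1)^p\operatorname{adj}\Psi_\lambda=\sum_{j=0}^{p+n-1}\lambda^j\Gamma_j
\]
for symmetric matrices $\Gamma_j$ that can be computed from rational data in polynomial time. Let $r=\lceil(p+n)/2\rceil$. By the truncated Hausdorff moment theorem \cite{KN77}, numbers $h_0,\dots,h_{2r-1}$ are the moments of a finitely supported nonnegative measure on $[0,1]$ if and only if
\begin{equation}\label{eq:hankel}
0\preceq(h_{a+b+1})_{a,b=0}^{r-1}\preceq(h_{a+b})_{a,b=0}^{r-1}.
\end{equation}
Hence $\cP=\{\sum_{j=0}^{p+n-1}h_j\Gamma_j\mid\eqref{eq:hankel}\text{ holds}\}$, with at most $p+n+1$ scalar variables.

The cone $\cP$ arises by adding QMIs once in the dual space and then once in the primal space. Further rounds give nothing new.

\begin{corollary}\label{cor:both}
Let Assumption~\ref{ass} hold. Let $\bar\cP$ consist of all symmetric $P$ whose upper left $p\times p$ block is negative definite and which satisfy $P\succeq\hat P$ for some $\hat P\in\cP$. Then every element of $\bar\cP$ is invertible, and both $\bar\cP$ and $\{P^{-1}\mid P\in\bar\cP\}$ are closed under positive linear combinations.
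\end{corollary}

\begin{proof}
For $P\in\bar\cP$ we have $\hat P\neq0$, so $P$ is positive definite on the vectors $(\bar\Theta z,z)$. Thus $P$ has the form \eqref{eq:P} with $S,G\succ0$ and is invertible. Closure of $\bar\cP$ is immediate. It remains to show that $P=(P'^{-1}+P''^{-1})^{-1}$ lies in $\bar\cP$ whenever $P',P''\in\bar\cP$. The sum in parentheses has a positive definite lower right block and satisfies the first inequality in \eqref{eq:dual} strictly at $\bar\Theta$. So it has the form \eqref{eq:factor} with $S,G\succ0$, and $P$ exists and has a negative definite upper left block.

Let $Z=\sum_{l=1}^dv_lv_l^\top$ satisfy $\tr(P_\lambda Z)\ge0$ for all $\lambda$. Apply Theorem~\ref{th:exact} to the Kronecker products of all data matrices with $I_d$ and to $(\mathbf w,\mathbf z)=\sum_lv_l\otimes e_l$, where $e_l$ are the unit vectors. This gives a matrix $\boldsymbol\Theta$ with $\mathbf w=\boldsymbol\Theta\mathbf z$ that satisfies the primal QMI for every $P_\lambda\otimes I_d$, hence for $P'\otimes I_d$ and $P''\otimes I_d$. Using \eqref{eq:dual} twice, it also satisfies the QMI for $P\otimes I_d$. Therefore $\tr(PZ)\ge0$.

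By the bipolar theorem, $P$ lies in the closure of the sum of $\cP$ and the positive semidefinite cone. This sum is closed. Indeed, it is generated by the compact set consisting of the $P_\lambda$ and the positive semidefinite matrices of trace one. For small $\epsilon>0$, all generators have positive inner product with $[\bar\Theta^\top\ I]^\top[\bar\Theta^\top\ I]+\epsilon I$.
\end{proof}

\section{ANALYSIS}\label{sec:analysis}

We now bound the conservatism of the multipliers in $\cP$ and compare it with what any efficient method can achieve. For $\kappa\ge1$, define
\[
\|\Delta\|_{(i)}=\|S_i^{-1/2}\Delta G_i^{1/2}\|,\qquad
\Sigma(\kappa)=\{\Theta\mid\|\Theta-\Theta_i\|_{(i)}\le\kappa,\ i=0,1\}.
\]
Thus $\Sigma(1)=\Sigma$, and $\Sigma(\kappa)$ results from enlarging each ellipsoid about its own center. Since $S_i\preceq Q_i^{-1}$, identity \eqref{eq:affine} shows that every $\Theta\in\Sigma(\kappa)$ is consistent with \eqref{eq:data} when $R_i$ is replaced by $\kappa^2R_i$. The guarantees below therefore remain valid if $\kappa$ is read as a factor on the noise amplitude. Let
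\begin{equation}\label{eq:kappa}
\delta=\min_\Theta\max_{i}\|\Theta-\Theta_i\|_{(i)},\qquad \kappa_*=\delta+\frac{\pi}{\sqrt2}(1+\delta).
\end{equation}
Assumption~\ref{ass} gives $\delta<1$, so $\kappa_*<1+\sqrt2\pi<5.45$. For concentric ellipsoids, $\kappa_*=\pi/\sqrt2<2.23$.

We begin with a finite form of the majorization behind \cite{Sedaev73}.

\begin{lemma}\label{lem:major}
Let $\mu_a,\nu_b>0$ and $\alpha_a,\beta_b\ge0$, for $a=1,\dots,p$ and $b=1,\dots,n$, satisfy
\begin{equation}\label{eq:major}
\sum_a\alpha_a\min(1,t\mu_a)\le\sum_b\beta_b\min(1,t\nu_b)\qquad\text{for all }t>0.
\end{equation}
Then there are $M_{ab}\ge0$ with $\sum_aM_{ab}\le1$, $\sum_a\mu_aM_{ab}\le\nu_b$ and $\sum_bM_{ab}\beta_b\ge\alpha_a$.
\end{lemma}

\begin{proof}
Otherwise, separation gives a nonnegative $c\in\R^p$ with $\sum_ac_a\alpha_a>\sum_b\beta_b\varphi(\nu_b)$, where
\[
\varphi(\nu)=\max\Big\{\sum_ac_am_a\ \Big|\ m_a\ge0,\ \sum_am_a\le1,\ \sum_a\mu_am_a\le\nu\Big\}.
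\]
This function is concave, nondecreasing and piecewise linear. It vanishes at zero and is eventually constant. So it is a nonnegative combination of functions $\nu\mapsto\min(1,t\nu)$. Since $c_a\le\varphi(\mu_a)$, inequality \eqref{eq:major} gives $\sum_ac_a\alpha_a\le\sum_b\beta_b\varphi(\nu_b)$, a contradiction.
\end{proof}

The next lemma is the central step. It replaces a Gaussian pair that satisfies the inequalities of Theorem~\ref{th:exact} only on average by actual transitions of systems in $\Sigma(\kappa_*)$.

\begin{lemma}\label{lem:round}
Let Assumption~\ref{ass} hold. Let $\xi,w\in\R^p$ and $z\in\R^n$ be jointly Gaussian with zero mean, possibly degenerate, and let $\E P_\lambda[(w,z)]\ge0$ for all $\lambda\in[0,1]$. Then there is a random matrix $\Theta$ with values in $\Sigma(\kappa_*)$ such that $\E\,\xi^\top\Theta z\ge\E\,\xi^\top w$.
\end{lemma}

\begin{proof}
First, we center the problem. Choose $\bar\Theta$ as a minimizer in \eqref{eq:kappa}, and put $e=w-\bar\Theta z$ and $\bar S_\lambda=(1-\lambda)S_0+\lambda S_1$. The matrix \eqref{eq:affine} is the convex combination of its values for $\lambda=0$ and $\lambda=1$. At $\Theta=\Theta_\lambda$ this gives $S_\lambda\preceq\bar S_\lambda$. At $\Theta=\bar\Theta$ it gives
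\[
(\bar\Theta-\Theta_\lambda)G_\lambda(\bar\Theta-\Theta_\lambda)^\top\preceq S_\lambda+(\delta^2-1)\bar S_\lambda\preceq\delta^2\bar S_\lambda .
\]
Together with \eqref{eq:P} and the hypothesis, we obtain
\[
\E\bar S_\lambda^{-1}[w-\Theta_\lambda z]\le\E G_\lambda^{-1}[z],\qquad
\E\bar S_\lambda^{-1}[(\Theta_\lambda-\bar\Theta)z]\le\delta^2\,\E G_\lambda^{-1}[z].
\]
The triangle inequality in mean square yields
\begin{equation}\label{eq:centered}
\E\bar S_\lambda^{-1}[e]\le(1+\delta)^2\,\E G_\lambda^{-1}[z].
\end{equation}

Next, we diagonalize. For invertible $T,T'$, the statement is invariant under replacing $w,\xi,z,\Theta,S_i,G_i$ by $Tw$, $T^{-\top}\xi$, $T'z$, $T\Theta T'^{-1}$, $TS_iT^\top$, $T'G_iT'^\top$. We may thus assume
\[
S_0=I,\quad S_1=\diag(\mu_a^{-1}),\quad G_0=I,\quad G_1=\diag(\nu_b^{-1}).
\]
With $t=(1-\lambda)/\lambda$ and $\beta_b=\E z_b^2$, multiplying \eqref{eq:centered} by $1-\lambda$ gives
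\[
\sum_a\frac{t\mu_a}{1+t\mu_a}\,\E e_a^2\le(1+\delta)^2\sum_b\frac{t\nu_b}{1+t\nu_b}\,\beta_b\qquad\text{for all }t>0.
\]
Since $\frac12\min(1,s)\le\frac{s}{1+s}\le\min(1,s)$ for $s>0$, condition \eqref{eq:major} holds with $\alpha_a=\E e_a^2/(2(1+\delta)^2)$. Take $M$ from Lemma~\ref{lem:major} and define
\[
r_a=\Big(\sum_bM_{ab}z_b^2\Big)^{1/2},\qquad\Delta_{ab}=\operatorname{sign}(\xi_a)\frac{M_{ab}z_b}{r_a},
\]
with a zero row if $r_a=0$. By Cauchy--Schwarz, $(\Delta u)_a^2\le\sum_bM_{ab}u_b^2$ for every $u\in\R^n$. Summing with weights $1$ and $\mu_a$ gives $|\Delta u|^2\le|u|^2$ and $\sum_a\mu_a(\Delta u)_a^2\le\sum_b\nu_bu_b^2$. Hence $\|\Delta\|_{(0)}\le1$ and $\|\Delta\|_{(1)}\le1$, and so
\[
\Theta=\bar\Theta+\frac{\pi}{\sqrt2}(1+\delta)\Delta\in\Sigma(\kappa_*).
\]

Last, we estimate $\xi^\top\Delta z=\sum_a|\xi_a|r_a$. Standard Gaussian variables $g,g'$ with correlation $c$ satisfy
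\[
\E|gg'|=\frac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big)\ge\frac2\pi .
\]
Put $\sigma_a=(\E\xi_a^2)^{1/2}$ and $m_a=\sum_bM_{ab}\beta_b\ge\alpha_a$. Cauchy--Schwarz gives $\sqrt{m_a}\,r_a\ge\sum_bM_{ab}\sqrt{\beta_b}\,|z_b|$, and therefore $\sqrt{m_a}\,\E|\xi_a|r_a\ge\frac2\pi\sigma_am_a$. It follows, trivially so if $m_a=0$, that
\[
\E|\xi_a|r_a\ge\frac2\pi\sigma_a\sqrt{\alpha_a}\ge\frac{\sqrt2}{\pi(1+\delta)}\,\E\,\xi_ae_a .
\]
Summing over $a$ gives $\E\,\xi^\top\Theta z\ge\E\,\xi^\top(\bar\Theta z+e)=\E\,\xi^\top w$.
\end{proof}

We can now state the main result. It allows several unknown matrices, because the state and output equations in Section~\ref{sec:design} have separate noise bounds.

\begin{theorem}\label{th:slemma}
Consider $J$ regression problems, each with two data sets satisfying Assumption~\ref{ass}. Denote their sets and cones by $\Sigma^j(\kappa)$ and $\cP^j$, and let $\kappa_*<5.45$ be the largest of their constants \eqref{eq:kappa}. Let $C^1,\dots,C^J$ be matrices, and let $f(w,u)$ be a quadratic form that is convex in $w=(w^1,\dots,w^J)$. Consider the following statements.
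\begin{itemize}
\item[$(\mathrm a_\kappa)$] $f(\Theta^1C^1u,\dots,\Theta^JC^Ju,u)<0$ for all $u\ne0$ and all $\Theta^j\in\Sigma^j(\kappa)$.
\item[$(\mathrm b)$] There are $P^j\in\cP^j$ with $f(w,u)+\sum_jP^j[(w^j,C^ju)]<0$ for all $(w,u)\ne0$.
\end{itemize}
Then $(\mathrm a_{\kappa_*})\Rightarrow(\mathrm b)\Rightarrow(\mathrm a_1)$.
\end{theorem}

\begin{proof}
The second implication follows from \eqref{eq:dual}. For the first, suppose that (b) fails. The matrices of the forms in (b) then make up a convex set that misses the open cone of negative definite matrices. By separation, some $Z\succeq0$, $Z\ne0$, has nonnegative inner product with all of them. Let $(w,u)$ be Gaussian with zero mean and covariance $Z$. Since the $\cP^j$ are cones,
\[
\E f(w,u)\ge0,\qquad\E P^j_\lambda[(w^j,C^ju)]\ge0\quad\text{for all }j\text{ and }\lambda.
\]
If $u=0$ almost surely, then \eqref{eq:P} forces $w=0$, contradicting $Z\neq0$. So $u\ne0$ with positive probability.

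The gradient $\xi^j=\nabla_{w^j}f(w,u)$ is linear in $(w,u)$. Lemma~\ref{lem:round} therefore applies to $(\xi^j,w^j,C^ju)$ and gives random matrices $\Theta^j\in\Sigma^j(\kappa_*)$. By convexity in $w$,
\[
\E f(\Theta^1C^1u,\dots,\Theta^JC^Ju,u)\ge\E f(w,u)+\sum_j\E\,(\xi^j)^\top(\Theta^jC^ju-w^j)\ge0 .
\]
Under $(\mathrm a_{\kappa_*})$, the integrand on the left is negative for $u\ne0$ and zero for $u=0$. Hence $(\mathrm a_{\kappa_*})$ fails.
\end{proof}

Two questions remain: whether the factor can be removed, and whether the result extends to more data sets. Assumption~\ref{ass} and the definition of $\Sigma(\kappa)$ carry over to $k$ data sets. Let $\Theta=[A\ B]$, with $A$ square and $B$ a single column. We call an algorithm a \emph{$\kappa$-test} if, given $k$ rational data sets satisfying Assumption~\ref{ass}, it
\begin{itemize}
\item accepts whenever $\|\Theta\|<1$ for all $\Theta\in\Sigma(\kappa)$, and
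\item rejects whenever $\Sigma$ contains some $[A\ 0]$ with $\rho(A)>1$.
\end{itemize}
In all other cases it may answer arbitrarily. Section~\ref{sec:design} shows that a synthesis method with conservatism factor $\kappa$ provides such a test.

\begin{theorem}\label{th:hard}
Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $\kappa$-test
\begin{itemize}
\item[(i)] for $k=2$ and any fixed $\kappa\in[1,\pi/2)$, or
\item[(ii)] for $k=3$ and any fixed $\kappa\ge1$.
\end{itemize}
Both statements remain true for data restricted to $Q_i=I$ and $R_i=I$.
\end{theorem}

\begin{proof}
\emph{Step 1: hard families.} We construct sets
\begin{equation}\label{eq:family}
\mathcal A=\{U_1\diag(\theta)U_2\mid\|\theta\|_\infty\le1,\ N\theta=0\}
\end{equation}
with rational $U_1,U_2,N$, for which $\omega=\max_{A\in\mathcal A}\|A\|$ is hard to approximate and is attained at a symmetric matrix.

For (i), we use \cite[Theorem~1.3]{BRS17}: for rational $T$, it is NP-hard to approximate $\max_{\|x\|_\infty\le1}|Tx|^2$ within any factor below $\pi/2$. Let $\mathcal A$ consist of all $T\Xi T^\top$, where the entries of the square matrix $\Xi$ range over $[-1,1]$. Each entry multiplies a matrix of rank at most one, so this is \eqref{eq:family} with $N=0$. For unit vectors $a,b$,
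\[
a^\top T\Xi T^\top b\le\|T^\top a\|_1\|T^\top b\|_1\le\max_{\|x\|_\infty\le1}|Tx|^2 .
\]
The choice $\Xi=xx^\top$ with a maximizing $x$ attains this bound. Thus $\omega$ equals this maximum.

For (ii), we use label cover \cite{Raz98}, with linear constraints as in \cite[Section~3]{BRS17}. An instance is a bipartite graph with edge set $\mathcal E$, together with maps $\pi_{ea},\pi_{eb}$ from $\{1,\dots,q\}$ to itself for each edge $e=(a,b)$. Labels $t,t'$ of $a,b$ satisfy $e$ if $\pi_{ea}(t)=\pi_{eb}(t')$. For every $\epsilon>0$ there is a constant $q$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most $\epsilon|\mathcal E|$ edges.

Assign to each vertex a vector $x_a\in\R^q$ with $\|x_a\|_1\le1$, and require for all $e=(a,b)$ and all $l$ that
\[
y_e(l):=\sum_{\pi_{ea}(t)=l}x_a(t)=\sum_{\pi_{eb}(t')=l}x_b(t').
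\]
Label the vertices independently, giving $a$ the label $t$ with probability at least $|x_a(t)|$. Multiplying the two expressions for $y_e(l)$ shows that $|y_e|^2$ is at most the probability that $e$ is satisfied. A labeling that satisfies all edges gives $|y_e|=1$ for all $e$. For the stacked vector $y$, the maximum of $|y|^2$ is thus $|\mathcal E|$ in the first case and at most $\epsilon|\mathcal E|$ in the second.

Let $\theta$ list the entries of each $x_a$ and their $2^q$ signed sums. The constraints then read $\|\theta\|_\infty\le1$ and $N\theta=0$. Take two copies of these variables, with vectors $y$ and $y'$, and let $\mathcal A$ consist of the matrices $\left[\begin{smallmatrix}0&y'^\top\\y&0\end{smallmatrix}\right]$. Each variable enters only one row or one column, so $\mathcal A$ has the form \eqref{eq:family}. Moreover, $\omega=\max|y|$, attained with $y'=y$.

\emph{Step 2: realization by data.} After padding with zeros, $U_1$ and $U_2$ are $m\times m$. Given a rational $\eta>0$, we construct data in polynomial time such that $\Sigma(\kappa)=\kappa\Sigma$ and
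\begin{itemize}
\item[(A)] every $\Theta\in\Sigma$ is within distance $\eta$ of $[A\ 0]$ for some $A\in\mathcal A$;
\item[(B)] for every $A\in\mathcal A$, there is $[A'\ 0]\in\Sigma$ with $\|A'-A\|\le\eta$.
\end{itemize}
Adding a small rational multiple of $I$ makes $U_1$ and $U_2$ invertible and moves each matrix in \eqref{eq:family} by at most $\eta/2$. At most $2m$ multiples have to be avoided. With these new matrices, write $\Theta=U_1[\Delta U_2\ \ b]$. For a large integer $s$, let $D=\diag(s,s^2,\dots,s^m)$ and impose
\begin{equation}\label{eq:two}
\big\|D\,[\Delta D^{-1}\ \ b]\big\|\le1,\qquad\big\|D^{-1}[\Delta D\ \ b]\big\|\le1 .
\end{equation}
In case (ii), also impose
\begin{equation}\label{eq:three}
\left\|\begin{bmatrix}sN\\s^{-1}I\end{bmatrix}[\Delta\mathbf 1\ \ \ s^{-2}\Delta\ \ \ b]\right\|\le1 .
\end{equation}
For $\theta$ as in \eqref{eq:family}, the choice $\Delta=\diag(\theta)$, $b=0$ satisfies \eqref{eq:two}. It satisfies \eqref{eq:three} once $s\ge\|N\|+\sqrt m+1$. This proves (B).

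Conversely, \eqref{eq:two} gives $|\Delta_{jl}|\le s^{-|j-l|}$ and $|b|\le1/s$, and \eqref{eq:three} gives $|N\Delta\mathbf 1|\le1/s$. In both cases, the diagonal $\theta$ of $\Delta$ therefore satisfies $\|\theta\|_\infty\le1$ and $|N\theta|\le(1+m^2\|N\|)/s$. The nonzero singular values of the rational matrix $N$ are at least $2^{-\ell}$, with $\ell$ polynomial in its bit size. So projection onto $\ker N$ moves $\theta$ by at most $\tau=2^\ell(1+m^2\|N\|)/s$, and division by $1+\tau$ returns it to the cube. An integer $s$ of polynomial bit size thus gives (A).

Each constraint has the form $\|L_i\Theta X_i\|\le1$, with rational $L_i$ of full column rank and $X_i$ of full row rank. This is a data set \eqref{eq:data} with $Y_i=0$, $Q_i=L_i^\top L_i$ and $R_i=I$. Assumption~\ref{ass} holds with $\bar\Theta=0$. All centers vanish, so $\Sigma(\kappa)=\kappa\Sigma$.

To obtain $Q_i=I$, scale $L_i$ up and $X_i$ down until $S_i=(L_i^\top L_i)^{-1}\prec I$. Write $I-S_i=F_iF_i^\top$ with a rational, possibly wide, matrix $F_i$. Such a factor is found in polynomial time from an $LDL^\top$ decomposition: a pivot $a/a'$ equals $aa'/a'^2$, and the binary expansion writes $aa'$ as a short sum of squares. The regressor $[X_i\ 0]$ and the regressand $[0\ F_i]$ with unit weights define the same ellipsoid.

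\emph{Step 3: using the test.} Apply Step~2 to $c\mathcal A$ for a rational $c>0$. By (A), a $\kappa$-test accepts if $\kappa(c\omega+\eta)<1$. Let $A$ be a symmetric maximizer, so that $\rho(A)=c\omega$, and take $A'$ from (B). Along the segment from $A$ to $A'$, all eigenvalues stay in the discs of radius $\eta$ about those of $A$, by the Bauer--Fike theorem. By continuity, each connected component of their union contains an eigenvalue of $A'$. Hence $\rho(A')\ge c\omega-2m\eta$, and the test rejects if $c\omega>1+2m\eta$.

In case (i), bisection on $c$ with small $m\eta$ approximates $\omega$ within a factor arbitrarily close to $\kappa<\pi/2$. In case (ii), choose $\epsilon\le(4\kappa)^{-2}$, $\eta<1/(4\kappa m)$ and $2\le c\sqrt{|\mathcal E|}\le3$. One call of the test then distinguishes the two kinds of instances.
\end{proof}

For the instances with $Y_i=0$, enlarging the ellipsoids is the same as enlarging the noise amplitude. With general weights $Q_i$, statements (i) and (ii) therefore hold for that reading of $\kappa$ as well.

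\section{ESTIMATOR DESIGN}\label{sec:design}

We apply Theorem~\ref{th:slemma} to the estimation problem of \cite{BA24}. The plant and the estimator are
\begin{align}
x_+&=Ax+B_{\rm p}\wP,& y&=C_{\rm y}x+D_{\rm yp}\wP,& \zP&=C_{\rm p}x+D_{\rm p}\wP,\label{eq:plant}\\
\hat x_+&=A_{\rm E}\hat x+B_{\rm E}y,& \hat z_{\rm p}&=C_{\rm E}\hat x+D_{\rm E}y,\label{eq:est}
\end{align}
where the subscript $+$ denotes the next time step. The matrices $C_{\rm p}$ and $D_{\rm p}$ are known. The matrices $\Theta^1=[A\ B_{\rm p}]$ and $\Theta^2=[C_{\rm y}\ D_{\rm yp}]$ are unknown. For each of them, two data sets \eqref{eq:data} are available offline. Their regressors list samples of $(x,\wP)$, and their regressands list samples of $x_+$ and $y$, respectively. The samples need not come from one trajectory.

Let $\gamma_{\rm q}(\kappa)$ be the infimum of all $\gamma>0$ for which there are an estimator \eqref{eq:est} of any order and a positive definite quadratic form $V$ with
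\begin{equation}\label{eq:diss}
V(x_+,\hat x_+)-V(x,\hat x)+|\zP-\hat z_{\rm p}|^2-\gamma^2|\wP|^2<0
\end{equation}
for all $(x,\hat x,\wP)\ne0$ and all $\Theta^j\in\Sigma^j(\kappa)$. The infimum of the empty set is $\infty$. Inequality \eqref{eq:diss} implies stability and an $\mathcal H_\infty$-norm below $\gamma$ from $\wP$ to the estimation error.

For the synthesis, regard $\chi=(x_+,y,x,\wP)$ as a free vector, with $\zP$ given by \eqref{eq:plant}, and define
\[
g_H(\chi)=H[x_+]-H[x]-\gamma^2|\wP|^2+P^1[(x_+,x,\wP)]+P^2[(y,x,\wP)].
\]
We impose
\begin{subequations}\label{eq:sdp}
\begin{align}
&\bar H\succ H\succ0,\qquad P^1\in\cP^1,\qquad P^2\in\cP^2,\label{eq:sdpa}\\
&g_H(\chi)<0\quad\text{for all }\chi\ne0,\label{eq:sdpb}\\
&g_{\bar H}(\chi)+|\zP|^2<0\quad\text{for all }\chi\ne0\text{ with }y=0.\label{eq:sdpc}
\end{align}
\end{subequations}
By \eqref{eq:hankel}, these are linear matrix inequalities in $H$, $\bar H$, $\gamma^2$ and the moments. Their order is linear in the signal dimensions and independent of the number of samples. Let $\gamma_{\rm SDP}$ be the infimum of the feasible $\gamma>0$.

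\begin{theorem}\label{th:est}
Let Assumption~\ref{ass} hold for $\Theta^1$ and $\Theta^2$. Every solution of \eqref{eq:sdp} yields an estimator of the order of the plant that satisfies \eqref{eq:diss} for all consistent systems. Moreover, with $\kappa_*<5.45$ as in Theorem~\ref{th:slemma},
\[
\gamma_{\rm q}(1)\le\gamma_{\rm SDP}\le\gamma_{\rm q}(\kappa_*).
\]
\end{theorem}

\begin{proof}
The elimination of the estimator is of a standard type \cite{SW}; we give a direct argument. Let \eqref{eq:sdp} hold and put $Z=\bar H-H$. By \eqref{eq:sdpb}, the form
\[
q(\zeta)=-g_H(\chi)+Z[x-\hat x],\qquad\zeta=(\chi,\hat x),
\]
is positive definite. Let $\mathcal T$ be the $q$-orthogonal projector onto $\mathcal K=\{\zeta\mid y=0,\ \hat x=0\}$, and let $\mathcal L\zeta=(x_+,\zP)$. By \eqref{eq:sdpc}, there is $c\in(0,1)$ with $Z[x_+]+|\zP|^2\le c\,q(\zeta)$ on $\mathcal K$. The linear map $\mathcal L(I-\mathcal T)$ vanishes on $\mathcal K$, so it depends only on $(\hat x,y)$. We can thus define the estimator by
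\[
\begin{bmatrix}A_{\rm E}&B_{\rm E}\\C_{\rm E}&D_{\rm E}\end{bmatrix}\begin{bmatrix}\hat x\\y\end{bmatrix}=\mathcal L(I-\mathcal T)\zeta .
\]
Then $(x_+-\hat x_+,\zP-\hat z_{\rm p})=\mathcal L\mathcal T\zeta$, and for $\zeta\neq0$,
\[
Z[x_+-\hat x_+]+|\zP-\hat z_{\rm p}|^2\le c\,q(\mathcal T\zeta)<q(\zeta).
\]
Along a consistent system, the terms with $P^1$ and $P^2$ in $g_H$ are nonnegative. This gives \eqref{eq:diss} with $V(x,\hat x)=H[x]+Z[x-\hat x]$, and hence $\gamma_{\rm q}(1)\le\gamma_{\rm SDP}$.

Conversely, let \eqref{eq:diss} hold on $\Sigma^1(\kappa_*)\times\Sigma^2(\kappa_*)$. After inserting \eqref{eq:est}, its left side is a quadratic form $f(w,u)$ in $w=(x_+,y)$ and $u=(x,\wP,\hat x)$ that is convex in $w$. Theorem~\ref{th:slemma} with $C^ju=(x,\wP)$ gives multipliers $P^j\in\cP^j$ satisfying (b). Define $\bar H[x]=V(x,0)$ and $H[x]=\min_{\hat x}V(x,\hat x)$, so that $\bar H\succeq H\succ0$.

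Setting $y=0$ and $\hat x=0$ in (b) gives \eqref{eq:sdpc}. Choosing the minimizing $\hat x$, using $V(x_+,\hat x_+)\ge H[x_+]$ and dropping the squared error gives \eqref{eq:sdpb}. Adding a small positive multiple of $I$ to $\bar H$ preserves \eqref{eq:sdpc} and gives \eqref{eq:sdpa}.
\end{proof}

State feedback is obtained by transposition. Let $\tilde\cP$ be the cone for the data $\tilde X_i=I$, $\tilde Y_i=\Theta_i^\top$, $\tilde Q_i=G_i$, $\tilde R_i=S_i$. These data satisfy Assumption~\ref{ass}, describe the transposes of the sets $\Sigma(\kappa)$, and have the same constant $\kappa_*$.

\begin{corollary}\label{cor:sf}
Let two data sets for $\Theta=[A\ B]$ satisfy Assumption~\ref{ass}. If $H\succ0$, $L$ and $P\in\tilde\cP$ satisfy
\begin{equation}\label{eq:sf}
\diag\left(\begin{bmatrix}H\\L\end{bmatrix}H^{-1}\begin{bmatrix}H\\L\end{bmatrix}^\top,\ -H\right)+P\prec0,
\end{equation}
then $K=LH^{-1}$ satisfies $(A+BK)H(A+BK)^\top\prec H$ on $\Sigma$. Conversely, if some $K$ and $H\succ0$ satisfy this Lyapunov inequality on $\Sigma(\kappa_*)$, then \eqref{eq:sf} is feasible.
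\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:slemma} to $\Theta^\top$ with $J=1$, $C^1=I$ and $f(w,u)=H\big[[I\ K^\top]w\big]-H[u]$, and substitute $L=KH$.
\end{proof}

A Schur complement turns \eqref{eq:sf} into a linear matrix inequality.

Theorem~\ref{th:hard} limits how far both results can be improved. Given data for $[A\ B]$, set $B_{\rm p}=B$, $C_{\rm p}=I$ and $D_{\rm p}=0$, and add any output data satisfying Assumption~\ref{ass}. If $\|[A\ B]\|<1$ on the compact set $\Sigma(\kappa)$, then $\gamma_{\rm q}(\kappa)<\infty$: use $\hat z_{\rm p}=0$ and a large multiple of $|x|^2$ as $V$. If $\Sigma$ contains an unstable $A$, then $\gamma_{\rm q}(1)=\infty$. Any algorithm that returns a value in $[\gamma_{\rm q}(1),\gamma_{\rm q}(\kappa)]$ therefore provides a $\kappa$-test.

The same applies to state feedback, since $K=0$ and $H=I$ work in the first case, while no gain stabilizes an unstable $[A\ 0]$. In particular, unless $\mathrm P=\mathrm{NP}$, informativity for quadratic stabilization cannot be decided in polynomial time for two data sets with the energy bounds $W_iW_i^\top\preceq I$.

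\section{NUMERICAL EXAMPLE}

We compare the cone $\cP$ with the S-procedure in both spaces on a third-order system for which all bounds can be computed by hand. Let $\Omega$ be a $3\times3$ cyclic permutation matrix, and for $s>10$ let
\[
\Theta_{\rm c}=[\tfrac12\Omega\ \ \mathbf 1],\qquad D=\diag(s,1,s^{-1}),\qquad\hat D=\diag(D,1).
\]
The data for $\Theta^1$ are
\[
X_0=\hat D^{-1},\quad X_1=\hat D,\quad Y_i=\Theta_{\rm c}X_i,\quad Q_0=D^2,\quad Q_1=D^{-2},\quad R_i=\epsilon^2I .
\]
The output data are arbitrary subject to Assumption~\ref{ass}. We ask for which noise levels $\epsilon$ a finite $\gamma$ can be certified. For $\epsilon\ge1/2$ this is impossible, because $A=(\Omega+I)/2$ is consistent and has the eigenvalue one.

With $e=w-\Theta_{\rm c}z$, formula \eqref{eq:P} becomes
\begin{equation}\label{eq:ex}
P_\lambda[(w,z)]=\epsilon^2\varphi(\hat D)[z]-\varphi(D)[e],\qquad\varphi(t)=\frac1{(1-\lambda)t^{-2}+\lambda t^2}.
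\end{equation}
For every $t>0$, the integral of $\varphi(t)$ over $\lambda\in[0,1]$ against the density $1/(\pi\sqrt{\lambda(1-\lambda)})$ equals one. So $\cP^1$ contains the multiplier $\epsilon^2|z|^2-|e|^2$. For $\wP=0$, Cauchy--Schwarz gives $|x_+|^2\le(\frac12+\epsilon)(\frac12|x|^2+\epsilon^{-1}|e|^2)$. Hence
\[
|x_+|^2-|x|^2+\epsilon^{-1}\big(\epsilon^2|x|^2-|e|^2\big)
\]
is negative definite in $(x,e)$ whenever $\epsilon<1/2$. Take $H=hI$, $\bar H=(h+1)I$, the above multiplier times $h/\epsilon$, and any nonzero $P^2\in\cP^2$. Then \eqref{eq:sdp} holds if first $h$ and then $\gamma$ is chosen large. The proposed SDP thus reaches the exact threshold $\epsilon=1/2$.

The dual S-procedure uses a multiple of a single $P_\lambda$. The primal one uses $\tau_0P_0+\tau_1P_1$, which is \eqref{eq:ex} with $\varphi(t)=\tau_0t^2+\tau_1t^{-2}$. For any nonzero multiplier of either kind, two of the values $\varphi(s)$, $\varphi(1)$, $\varphi(1/s)$ differ by a factor of at least $s^2/2$. Its QMI therefore allows one entry of $A=\Omega/2$ to change by any amount up to $\epsilon s/\sqrt2$. All entries of
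\[
(I-\Omega/2)^{-1}=(8I+4\Omega+2\Omega^2)/7
\]
are at least $2/7$. By the matrix determinant lemma, a suitable increase of at most $7/2$ in any one entry creates the eigenvalue one. Both S-procedures are thus infeasible for $\epsilon\ge5/s$, whatever their weights. They lose a factor of at least $s/10$, which is unbounded.

By Step~2 in the proof of Theorem~\ref{th:hard}, the same ellipsoids also arise from data with $Q_i=I$ and $R_i=I$. For equal weights $Q_0=Q_1$, however, only the loss in the size of the ellipsoids can be unbounded. In terms of the noise amplitude, $\lambda=1/2$ then loses at most $\sqrt2$.

\section{CONCLUSION}

Under Assumption~\ref{ass}, we described exactly the transitions consistent with two data sets and derived multipliers that are convex in both the primal and the dual space. They give SDPs for estimator synthesis and state feedback whose conservatism, relative to designs with a common quadratic storage function, is bounded independently of the dimension. Unless $\mathrm P=\mathrm{NP}$, the number of data sets separates three regimes for such designs: one permits an efficient lossless method, two permit a constant factor but no efficient lossless method, and three permit no constant factor in polynomial time. We have not determined the best factor for two data sets, for which we obtained the bounds $\pi/2$ and $1+\sqrt2\pi$.

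\end{document}
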